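# Separating baselines: what must be modeled to learn optimal dynamic treatment regimens when assignment probabilities are unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented outcome-weighted learning (AOL) tolerates wrong outcome models because it knows the randomization probabilities. We ask what must be modeled when these probabilities are unknown. We consider a fixed number of stages with two treatments each, bounded rewards, no unmeasured confounding, and assignment probabilities that exceed a known constant but are otherwise arbitrary. Suppose that the optimal rules lie in classes of Vapnik–Chervonenkis dimension $d$. Suppose also that lists of $N$ bounded functions contain the optimal value function of each later stage and, for the first stage, a baseline lying *anywhere between* the two mean outcomes. A balanced form of AOL then has regret $O(\sqrt{d\log n/n}+\log N/n)$ from $n$ subjects, and the first term improves under a margin condition. Both terms are necessary in the worst case, up to the factor $\log n$. The bound holds in models where the propensity score, the outcome regression and the optimal value have no uniformly consistent estimators.

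We also prove converses. For one stage, take any outcome model that is invariant under exchanging the treatment labels. Its regret can be made uniformly small, for every positivity constant, if and only if rules and baselines of subexponential complexity separate the two treatments wherever the choice matters. For several stages, any of which may be randomized, we give necessary and sufficient conditions for label-invariant models that contain the null and bound the inferior treatment's mean only from above.

**Keywords:** balancing weights; dynamic treatment regimen; minimax regret; observational study; outcome-weighted learning; shattering

## 1 | INTRODUCTION

A dynamic treatment regimen (DTR) uses a patient's history to choose a treatment at each of several stages. Q-learning estimates the best regimen by regression and inherits the errors of its regression models. Outcome-weighted learning (OWL) [1,2] solves weighted classification problems and models only the rules. The AOL method of Liu et al [3] adds two working models to OWL: a baseline that is subtracted from the outcome, and a prediction of the reward under optimal future treatment. Both serve to reduce variance, and both may be wrong. This robustness rests on exact knowledge of the assignment probabilities. Observational studies do not provide them, and even in the trial analyzed in [3] they were replaced by observed frequencies adjusted for dropout.

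The question behind this line of work is how little one needs to model in order to choose treatments well. Robins and Ritov [4] showed that an average outcome cannot be estimated uniformly well if both the propensity score and the outcome regression are unrestricted. Regret bounds for unknown propensities have accordingly relied on estimating one of them. Doubly robust methods [5,6] need the product of the two estimation errors to be small. Balancing methods [7] avoid a propensity model, but their rate guarantees assume a model for the outcome regression.

In this paper, we show that choosing treatments requires less. We start from the relabeling in AOL, which keeps a subject's treatment if the residual is positive and reverses it otherwise. If the baseline lies between the two mean outcomes, the expected residual has the right sign under each treatment separately. Any positive weights then point to the right treatment. We call such a baseline *separating*.

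Our contributions concern two treatments per stage, bounded rewards, no unmeasured confounding and a known positivity constant. First, we give a procedure that attains the regret rate of a randomized trial plus $\log N/n$. It needs rule classes that contain the optimal rules, and lists of size $N$ that contain a separating first-stage baseline and the later value functions. Second, we show that this rate is sharp in the worst case, up to a logarithmic factor. Third, for one stage and every label-invariant outcome model, we prove that approximate separation is necessary as well as sufficient. Fourth, for label-invariant one-sided models that contain the null, we determine what each stage must supply. A randomized stage needs only the rule. An observational first stage also needs a separating baseline, and a later observational stage also needs the optimal value function. These are the roles of the two working models in AOL.

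The closest antecedent is an observation of Brandfonbrener et al [8]. With known propensities, they noted that a separating baseline stabilizes policy learning, and they regarded finding one as generally as hard as learning the Q-function. That biased effect estimates can give correct decisions is emphasized in [9], and estimands that weight effects positively are studied in [10]. Residual balancing appears in [11], and sequential balancing for evaluating regimens in [12–14]. Cai et al [15] characterize when average effects are identifiable. Our concern is regret in models where those effects cannot be estimated uniformly.

We borrow several tools. They are minimax selection from antisymmetric tests [16], quadratic offsets [17], the counting argument for partial concepts [18] and its list analogue [19], a localization lemma of Kerr and Li [20], local improvement as in multicalibration [21], and leave-one-out prediction [22].

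Section 2 describes the procedure and states the results. Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2 | METHODOLOGIES

### 2.1 | Dynamic treatment regimens with unknown assignment

We observe $n\ge3$ independent trajectories $(X_1,A_1,R_1,\dots,X_K,A_K,R_K)$ from one law, with $A_k\in\{-1,1\}$ and $|R_k|\le3$. The numerical bound only fixes a scale. The history is $H_k=(X_1,A_1,R_1,\dots,X_k)$, and the features $X_k$ may repeat any part of the past. We assume consistency and no unmeasured confounding. Suprema and selections are assumed measurable, as they are for countable feature spaces.

The propensities $\pi_k(a,h)=P(A_k=a\mid H_k=h)$ are at least a known constant $c\in(0,1/2)$. At the stages in a set $U\subseteq\{1,\dots,K\}$ they are unknown and otherwise arbitrary. At the other stages they are given to the analyst. A fully randomized trial has $U=\emptyset$.

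With $V_{K+1}=0$, define
$$Q_k(h,a)=E[R_k+V_{k+1}(H_{k+1})\mid H_k=h,A_k=a],\qquad V_k=\max_aQ_k(\cdot,a).$$
Let $D_k^*$ be a maximizing rule and $\Delta_k=|Q_k(\cdot,1)-Q_k(\cdot,-1)|$. The regret of a regimen $D$ is the optimal expected total reward minus that of $D$. Telescoping and positivity give
$$\mathrm{Reg}(D)=\sum_kE_D[\Delta_kI(D_k\ne D_k^*)]\le\sum_kc^{1-k}E[\Delta_kI(D_k\neq D_k^*)].\tag{1}$$

A model is **learnable** if, for every $c\in(0,1/2)$, some possibly randomized estimator has worst-case expected regret tending to zero. The worst case is over the laws in the model with positivity constant $c$.

### 2.2 | Balanced AOL with $K=1$ stage

Vectors are indexed by subjects, and operations on them are coordinatewise. Write $P_nt=n^{-1}\sum_it_i$, $\|t\|^2=P_nt^2$ and $t_+=\max(t,0)$. We identify a rule with its vector of values on the sample. When a vector is selected, any rule in the class with those values is returned.

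The inputs are a class $\mathcal D$ of rules and a finite set $\mathcal S\subset[-1,1]^n$ of baselines, which may depend on the observed features. A *candidate* is a pair $\theta=(D,s)\in\mathcal D\times\mathcal S$. For candidates $\theta$ and $\theta'=(D',s')$, put
$$z=A(D'-D)/2,\qquad y=z(s'-s).$$

*Step 1.* Choose weights $w\in[1,1/c]^n$ and a number $\beta$ to minimize $\beta$ subject to
$$P_n(wy+y_+^2)\ge-\beta\quad\text{for all }\theta,\theta'.\tag{2}$$

*Step 2.* With $Z=R_1$, compute
$$T(\theta',\theta)=P_n\Big[(w+2y_+)\,z\,\Big\{Z-\frac{s+s'}2\Big\}\Big].\tag{3}$$
Return the rule of a candidate $\hat\theta$ that minimizes $\max_{\theta'}T(\theta',\theta)$.

**Remark 1.** Statistic (3) is a difference of residual-weighted values, computed at the midpoint of the two baselines. If $s$ is separating, then $E[AD^*(R_1-s)\mid H_1,A]\ge0$, whatever the propensity. The difficulty is that such an $s$ is unknown and need not be unique. The regression $E[R_1\mid H_1]$ is separating, but it can be as rough as the propensity. Constraint (2) limits what a wrong baseline can gain, and the extra weight $2y_+$ makes this gain second order.

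### 2.3 | Generalization to more stages

Each stage has a class $\mathcal D_k$ of rules based on $X_k$. For $k\in U$, it also has a set $\mathcal S_k\subset[-1,1]^n$ of at most $N$ vectors, depending only on the stage-$k$ features. For $k\notin U$, take $\mathcal S_k=\{0\}$. At stage $k$, write $J_D=I(A_k=D)$.

*Forward pass.* Start with $\mathcal T_0=\emptyset$. For $k\notin U$, set $w=1/\pi_k(A_k,H_k)$. For $k\in U$, solve the linear program of Step 1 with the further constraints
$$|P_n\,t(1-wJ_D)(s'-s)|\le P_nJ_D(s'-s)^2+\beta\tag{4}$$
for all $t\in\mathcal T_{k-1}$, $D\in\mathcal D_k$ and $s,s'\in\mathcal S_k$. In either case, let $\mathcal T_k$ consist of all the vectors
$$wz,\qquad y_+z,\qquad J_D(s'-s),\qquad twJ_D\quad(t\in\mathcal T_{k-1}).$$

*Backward pass.* Start with $Y_{K+1}=0$. At stage $k$, apply Step 2 with $Z=R_k+Y_{k+1}$ to obtain $\hat D_k$. If $k\ge2$, put $J=J_{\hat D_k}$, let $\hat m$ minimize $P_nJ(Z-s)^2$ over $s\in\mathcal S_k$, and set
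$$Y_k=wJZ-(wJ-1)\hat m.\tag{5}$$
This is the augmented outcome of [3], with balancing weights in place of inverse probabilities. No sample splitting is used.

### 2.4 | Summary of theoretical results

At the first stage, the baseline has to reach the interval $I_1=[\min_aQ_1(H_1,a),\max_aQ_1(H_1,a)]$. For $k\ge2$, the target is the single point $I_k=\{V_k(H_k)\}$. The approximation error at stage $k\in U$ is
$$\gamma_k=\min_{s\in\mathcal S_k}P_n\,\mathrm{dist}(s,I_k).$$
We also use the margin condition
$$P\{\Delta_k(H_k)\le t\}\le C_0t^\alpha\quad\text{for all }t>0\text{ and all }k.\tag{6}$$
It always holds with $\alpha=0$ and $C_0=1$. The procedure uses neither $\alpha$ nor $C_0$.

**Theorem 1 (regret).** *Suppose that each $\mathcal D_k$ contains $D_k^*$ and has Vapnik–Chervonenkis (VC) dimension at most $d$, where $d\ge1$. If (6) holds for some $\alpha\ge0$, then balanced AOL satisfies*
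$$E\,\mathrm{Reg}(\hat D)\le C\left\{\Big(\frac{d\log n}n\Big)^{\frac{1+\alpha}{2+\alpha}}+\frac{\log N}n+\sum_{k\in U}E\gamma_k\right\},$$
*where $C$ depends only on $K,c,\alpha,C_0$.*

**Theorem 2 (sharpness).** *Let $K=1$, $U=\{1\}$, $c\le1/4$, $\alpha\ge0$, $C_0\ge2^\alpha$, $1\le d\le n$ and $N\ge32$. There are a rule class of VC dimension at most $d$ and a set of at most $N$ baseline functions with the following property. Over the laws that satisfy the assumptions of Theorem 1 with $\gamma_1=0$, every estimator has worst-case expected regret at least*
$$c_1\left\{(d/n)^{\frac{1+\alpha}{2+\alpha}}+\min(1,\log N/n)\right\},$$
*where $c_1>0$ is universal. The first term is unavoidable even when $\pi_1\equiv1/2$ is known.*

The converses need one definition. Let $\mathcal F$ be a family of maps on a feature space, and let $E_1,\dots,E_p$ be sets of possible values. The points $x_1,\dots,x_M$ are *shattered* if, for each $\sigma\in\{1,\dots,p\}^M$, some $f\in\mathcal F$ has $f(x_j)\in E_{\sigma_j}$ for all $j$. We say that $\mathcal F$ **shatters $(E_1,\dots,E_p)$** if this happens for arbitrarily large $M$.

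For one stage, let $\mathcal Q$ be a family of maps $x\mapsto(q(x,1),q(x,-1))\in[-3,3]^2$. It defines the model of all laws with $Q_1\in\mathcal Q$. It is *label-invariant* if $q\in\mathcal Q$ implies that $(x,a)\mapsto q(x,-a)$ is in $\mathcal Q$. This excludes prior knowledge of which treatment is better.

**Theorem 3 (separation is necessary and sufficient).** *Let $K=1$ and $U=\{1\}$, and let $\mathcal Q$ be label-invariant. The following are equivalent.*

*(a) The model is learnable.*

*(b) For every $\gamma>0$ and every real $r$, the family $\mathcal Q$ shatters neither of these tuples of subsets of $[-3,3]^2$:*
$$\big(\{t(1)-t(-1)\ge\gamma\},\ \{t(-1)-t(1)\ge\gamma\}\big),\tag{7}$$
$$\big(\{\min t\ge r+\gamma\},\ \{\max t\le r\},\ \{|t(1)-t(-1)|\ge\gamma\}\big).\tag{8}$$

*(c) For every $\gamma>0$ there is a sequence $\ell_n=o(n)$ such that any points $x_1,\dots,x_n$ admit a list of at most $e^{\ell_n}$ pairs $(D,s)\in\{-1,0,1\}^n\times[-3,3]^n$ with the following property. Each $q\in\mathcal Q$ has a pair in the list that satisfies, at every $i$, either*
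$$D_i=0\quad\text{and}\quad|q(x_i,1)-q(x_i,-1)|\le\gamma,$$
*or*
$$D_i\ne0\quad\text{and}\quad q(x_i,D_i)+\gamma\ge s_i\ge q(x_i,-D_i)-\gamma.$$

Thus any uniformly consistent method, whatever its form, implies the existence of short lists of separating baselines.

For several stages, we consider *one-sided models*, which do not limit how bad the inferior treatment can be. Let $\mathcal M_k$ be a family of maps $x\mapsto(D(x),u(x),v(x))\in\{-1,1\}\times[-1,1]^2$ with $u\le v$. A law belongs to the model if, for each $k$, some member of $\mathcal M_k$ satisfies almost surely
$$Q_k(H_k,D(X_k))=v(X_k),\qquad Q_k(H_k,-D(X_k))\le u(X_k).$$
The laws of the features are unrestricted.

**Theorem 4 (several stages).** *Let $K$ and $U$ be arbitrary. Suppose that each $\mathcal M_k$ is closed under $D\mapsto-D$ and has a null member, with $u=v\equiv0$. The one-sided model is learnable if and only if all of the following hold.*

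*(i) At every stage, the rules in $\mathcal M_k$ have finite VC dimension.*

*(ii) If $1\in U$, then $\mathcal M_1$ shatters no pair $(\{u\ge r+\gamma\},\{v\le r\})$ with $\gamma>0$.*

*(iii) If $k\in U$ and $k\ge2$, then $\mathcal M_k$ shatters no pair $(\{v\ge r+\gamma\},\{v\le r\})$ with $\gamma>0$.*

*When they hold, balanced AOL with suitable sets $\mathcal S_k$ is uniformly consistent.*

Condition (iii) says that the value functions have finite fat-shattering dimension at every scale [23]. Condition (ii) is weaker, because it asks only that a simple function pass through the intervals $[u,v]$.

## 3 | EXAMPLES

The feature spaces in this section are infinite, and $K=1$ and $U=\{1\}$ in the first two examples.

**Example 1 (a misspecified main effect).** Let
$$Q_1(x,a)=s(x)+\mu(x)+a\delta(x).$$
Suppose that an optimal rule lies in a class of VC dimension $d$, that $s$ lies in a known $p$-dimensional linear space with $|s|\le1$, and that $\mu$ is *any* function with $|\mu|\le|\delta|$. Then $s$ is separating. On the sample, the vectors of this space that lie in $[-1,1]^n$ have a $1/n$-net in the maximum norm of size at most $(1+2n)^p$. Theorem 1 gives regret
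$$O\big(\sqrt{d\log n/n}+p\log n/n\big).$$
The unmodeled term may therefore be as large as half the treatment effect, and arbitrarily confounded with assignment.

This tolerance cannot be enlarged. Take $s=0$, let $\delta$ be one of the constants $\pm1/4$, and allow all $|\mu|\le b$ for some $b\in(1/4,1]$. The family shatters a triple (8), so it is not learnable, although the treatment effect has only two possible values.

**Example 2 (learning without estimation).** Example 1 with $s=0$ includes all laws with $Q_1(x,-1)=-1$ and $Q_1(x,1)\in\{1/4,3/4\}$. Let $c\le1/3$, and apply mechanisms 0 and 1 of Section A.5 on a very large finite set of features. For fixed $n$, the two resulting mixtures of data laws can be made arbitrarily close in total variation. Their values of $EQ_1(X_1,1)$ concentrate at $1/2$ and $9/16$. One has propensity $1/2$, and the other has propensities $2/5$ and $2/3$. Hence the optimal value and the average treatment effect have no uniformly consistent estimators in the model of Example 1. The same is true of the outcome regression and the propensity in $L_1$.

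**Example 3 (later stages are different).** Take $K=2$, with no first-stage features and with the second-stage outcomes of Example 2. Zero is a separating baseline at stage 2, and a constant is one at stage 1. The construction in Section A.5 shows that the first-stage decision is nevertheless not learnable when $2\in U$. It depends on the size of the second-stage benefit, which separation does not determine.

## 4 | DISCUSSION

With known randomization, the working models of AOL affect only efficiency. With unknown assignment, in the models of Theorem 4, restrictions of the same two kinds become necessary for consistency and are also sufficient. At no stage is a model for the full Q-function or for the propensity needed.

Separation is a substantive assumption. It allows large errors where the treatment effect is large, but requires an accurate baseline near the decision boundary. Our procedure searches finite lists and is not a support vector machine, so its cost can be exponential in $d$ and $p$. The constants in Theorem 1 grow exponentially with $K$, and we have not optimized them or studied numerical performance. More than two treatments, and multistage models that also bound the inferior treatment from below, are outside the characterizations proved here.

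## SUPPLEMENTARY MATERIAL

### A.1 | Proof of Theorem 1

Constants $C$ depend only on $K,c,\alpha,C_0$. Put
$$L_0=d\log n,\qquad L=L_0+\log N,\qquad\tau=(L_0/n)^{1/(2+\alpha)},$$
$$\varepsilon=\tau^{1+\alpha}+\frac{\log N}n+\sum_{k\in U}\gamma_k.$$
Regret is at most $6K$, so we may assume $\tau\le1$. Then $L/n\le\varepsilon$.

Let $\mathcal T_k^\circ\subseteq\mathcal T_k$ consist of the vectors $wz$ and the vectors $twJ_D$ with $t\in\mathcal T_{k-1}^\circ$, where $\mathcal T_0^\circ=\emptyset$. By Sauer's lemma, each stage has at most $(n+1)^d$ rule vectors. Hence $\log|\mathcal T_k^\circ|\le CL_0$ and $\log|\mathcal T_k|\le CL$. Set $L_t=L_0$ for $t\in\mathcal T_k^\circ$, and $L_t=L$ for other $t\in\mathcal T_k$. Every vector in $\mathcal T_k$ has entries bounded by $c^{-k}$ and is a function of $(H_{ik},A_{ik})_{i\le n}$.

At stage $k$, let $Q,V,\Delta$ be the vectors of values of $Q_k(H_k,A_k)$, $V_k(H_k)$ and $\Delta_k(H_k)$. Define
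$$\xi=R_k+V_{k+1}-Q,\qquad e=Z-Q,$$
$$z_D=A(D^*-D)/2,\qquad r(D)=P_n\Delta I(D\ne D^*).$$
Let $s^*$ attain $\gamma_k$, with $s^*=0$ for $k\notin U$, and put $\theta^*=(D^*,s^*)$. For $k\in U$, let $s^\circ$ be the coordinatewise projection of $s^*$ onto $[\min_aQ_k,\max_aQ_k]$. Then $P_n|s^\circ-s^*|\le\gamma_k$, and
$$b_D=z_D(Q-s^\circ)\ge0.$$

**Step 1: a good event.** We use the following inequality. If $W_i$ are independent, $|W_i|\le B$ and $EW_i^2\le B\,EW_i$, then
$$P\Big(\sum W_i<\tfrac12\sum EW_i-2Bx\Big)\le e^{-x}.\tag{A1}$$
Indeed, $e^{-u}\le1-u+u^2$ for $|u|\le1$ gives $Ee^{-W_i/(2B)}\le e^{-EW_i/(4B)}$, and Markov's inequality applies.

With probability at least $1-C/n$, the following four statements hold at every stage.

*(E1) For all $t\in\mathcal T_k$, we have $|P_nt\xi|\le C\|t\|\sqrt{L_t/n}$.*

Given $(H_{ik},A_{ik})_{i\le n}$, the entries of $\xi$ are independent, centered and bounded. Apply Hoeffding's inequality and a union bound.

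*(E2) If $k\in U$, then $\beta\le CL/n$, and $P_nb_D\ge(c/2)r(D)-CL_0/n$ for all $D$.*

Condition on $(H_{ik})_{i\le n}$. This fixes $\mathcal T_{k-1}$, the candidates and $s^\circ$, and leaves the treatments independent. Try the true weights $w=1/\pi_k(A,H)$, which lie in $[1,1/c]$.

In (2), we have $y=A\kappa$ with $\kappa=(D'-D)(s'-s)/2$ fixed. The term $wy$ is centered, so $W=wy+y_+^2$ has mean at least $c\kappa^2$. Also $|W|\le C|\kappa|$ and $|\kappa|\le2$. In (4), the same bounds hold for
$$W=J_D\kappa^2\pm t(1-wJ_D)\kappa,\qquad\kappa=s'-s.$$
By (A1) and a union bound, the true weights are feasible with $\beta=CL/n$. The optimal $\beta$ is no larger.

Finally, $b_D$ is nonnegative and bounded, with conditional mean
$$I(D\ne D^*)\sum_a\pi_k(a,H)|Q_k(H,a)-s^\circ|\ge c\Delta I(D\ne D^*).$$
Another application of (A1) gives the second assertion.

*(E3) If $k\notin U$, then for all $D$ and all $t\in\mathcal T_{k-1}$,*
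$$|P_nwz_DQ-r(D)|\le C\|z_D\|\sqrt{L_0/n},$$
$$|P_nt(1-wJ_D)V|\le C\|t\|\sqrt{L_t/n}.$$

Given the histories, both quantities inside the absolute values are centered averages, and $|z_D|=I(D\ne D^*)$ is fixed. Hoeffding's inequality and a union bound apply.

*(E4) For all $D\in\mathcal D_k$,*
$$\|z_D\|^2\le C\tau^\alpha+r(D)/\tau,\qquad E[\Delta_kI(D\ne D_k^*)]\le2r(D)+CL_0/n.$$

Bernstein's inequality and (6) give $P_nI(\Delta\le\tau)\le C\tau^\alpha$, which proves the first bound. For the second, we use the relative VC inequality [24]: if a class of events has growth function $G$, then
$$P\Big\{\sup_B\frac{P(B)-P_n(B)}{\sqrt{P(B)}}>\eta\Big\}\le4G(2n)e^{-n\eta^2/4}.$$
The events $\{\Delta_k>t,\ D\ne D^*_k\}$ have $G(2n)\le(2n+1)^{d+1}$. They therefore all satisfy $P(B)\le2P_n(B)+CL_0/n$ with the required probability. Integrate over $t\in[0,6K]$.

The rest of the proof is deterministic on this event. We prove by backward induction that
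$$|P_nte|\le C\big(\|t\|\sqrt{L_t/n}+\varepsilon\big)\quad\text{for all }t\in\mathcal T_k.\tag{A2}$$
At stage $K$ we have $e=\xi$, so (A2) follows from (E1). Assume that it holds at stage $k$.

**Step 2: the rule.** Since $L_0/n=\tau^{2+\alpha}$, (E4) gives
$$\|z_D\|\sqrt{L_0/n}\le C\varepsilon+\sqrt{\varepsilon r(D)}.\tag{A3}$$
Let $k\in U$, and compare $\theta'=\theta^*$ with any $\theta=(D,s)$. Then $z=z_D$, and
$$z\{Z-(s+s^*)/2\}=b_D+z(s^\circ-s^*)+y/2+ze.$$
Multiply by $w+2y_+$, which lies in $[1,C]$, and average. This gives
$$\begin{aligned}T(\theta^*,\theta)\ge{}&P_nb_D-C\varepsilon+\tfrac12P_n(wy+y_+^2)+\tfrac12\|y_+\|^2\\&-|P_nwze|-2|P_ny_+ze|.\end{aligned}$$
By (2) and (E2), we have $P_n(wy+y_+^2)\ge-C\varepsilon$. By (A2),
$$2|P_ny_+ze|\le\tfrac12\|y_+\|^2+C\varepsilon.$$
Since $wz\in\mathcal T_k^\circ$, (A2) and (A3) give $|P_nwze|\le C\{\varepsilon+\sqrt{\varepsilon r(D)}\}$. Using (E2) for $P_nb_D$, we obtain
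$$T(\theta^*,\theta)\ge(c/4)r(D)-C\varepsilon\quad\text{for every }\theta.\tag{A4}$$
If $k\notin U$, then $T(\theta^*,\theta)=P_nwz_D(Q+e)$, and (A4) follows from (E3), (A2) and (A3).

Exchanging the two candidates changes the sign of $z$ and preserves $y$, so $T$ is antisymmetric. Hence (A4) implies $\max_{\theta'}T(\theta',\theta^*)\le C\varepsilon$. By the choice of $\hat\theta$, also $T(\theta^*,\hat\theta)\le C\varepsilon$. A second use of (A4) yields
$$r(\hat D_k)\le C\varepsilon.\tag{A5}$$

**Step 3: the augmented outcome.** Let $k\ge2$ and $g=J(V-Q)$. Then $g\ge0$ and $P_ng\le r(\hat D_k)\le C\varepsilon$.

Suppose first that $k\in U$. The least squares inequality gives
$$\|J(\hat m-s^*)\|^2\le2P_nJ(\hat m-s^*)(Z-s^*).$$
Here $J(Z-s^*)=Je-g+J(V-s^*)$ and $P_n|V-s^*|=\gamma_k$. Since $J(\hat m-s^*)\in\mathcal T_k$, (A2) bounds the right side by
$$C\big\{\|J(\hat m-s^*)\|\sqrt{L/n}+\varepsilon\big\}.$$
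Thus $\|J(\hat m-s^*)\|^2\le C\varepsilon$. Constraint (4) now gives, for all $t\in\mathcal T_{k-1}$,
$$|P_nt(1-wJ)(\hat m-V)|\le C\varepsilon.$$
If instead $k\notin U$, then $\hat m=0$, and (E3) bounds this quantity by $C\|t\|\sqrt{L_t/n}$.

In both cases, (5) gives
$$Y_k-V=(1-wJ)(\hat m-V)+wJe-wg.$$
For $t\in\mathcal T_{k-1}$, the vector $twJ$ lies in $\mathcal T_k$, and it lies in $\mathcal T_k^\circ$ when $t\in\mathcal T_{k-1}^\circ$. Its norm is at most $\|t\|/c$. Therefore (A2) yields
$$|P_nt(Y_k-V)|\le C\big(\|t\|\sqrt{L_t/n}+\varepsilon\big).$$
At stage $k-1$, the error $e$ is that stage's $\xi$ plus $Y_k-V_k$. Adding (E1) proves (A2) at stage $k-1$.

So (A5) holds at every stage. By (E4) and (1), the regret is at most $C\varepsilon$ on the good event. The complement contributes at most $C/n$ to its expectation. ∎

### A.2 | Proof of Theorem 2

In all lower bounds, a reward with a specified mean takes the values $\pm3$. Its law is then an affine function of its mean.

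**First term.** Let $\tau=(d/n)^{1/(2+\alpha)}$. Give each of $d$ points $x_j$ mass $\tau^\alpha/d$, and put the remaining mass on $x_0$. For $\sigma\in\{-1,1\}^d$, take
$$\pi\equiv1/2,\qquad Q(x_0,a)=a/2,\qquad Q(x_j,a)=\sigma_ja\tau/2.$$
Zero is separating, the optimal rules have VC dimension $d$, and (6) holds.

Changing one sign gives Kullback–Leibler divergence at most $n(\tau^\alpha/d)(4\tau^2/35)=4/35$ between the data laws. Their total variation distance is thus below $1/4$. Under the uniform prior on $\sigma$, each sign is misidentified with probability at least $3/8$. Summing over $j$, as in Assouad's lemma [25], gives expected regret at least $3\tau^{1+\alpha}/8$.

**Second term.** Put $m=\lfloor\log_2N\rfloor-4$, $p=\min\{1,m/(8n)\}$ and $M=8n^2$. Give each of $M$ points $x_j$ mass $p/M$. Put the remaining mass on $x_0$, where $\pi=1/2$ and $Q(x_0,a)=a/4$. For $\omega\in\{-1,1\}$ and $\sigma\in\{-1,1\}^M$, set
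$$Q(x_j,a)=\frac{\sigma_j}2+\frac{\omega a}4,\qquad\pi(a,x_j)=\frac12-\frac{\sigma_j\omega a}4.$$
There are only two optimal rules, and $\Delta\equiv1/2$, so (6) holds. The baseline equal to $\sigma_j/2$ at $x_j$ and to zero at $x_0$ is separating.

If $\sigma_j$ is a fair sign, then $E\pi(a,x_j)=1/2$ and $E[\pi(a,x_j)Q(x_j,a)]=0$. Thus, if every subject had an independent fair sign, the data would have a law $P_0$ that does not depend on $\omega$.

Draw $N$ independent uniform sign vectors, and let $\sigma$ be uniform on this list. With probability at least $3/4$, at most $m$ subjects have features other than $x_0$, and their features are distinct. For such features, compare the law of the corresponding signs with the uniform law. The expected total variation distance, averaged over lists, is at most $\frac12\sqrt{2^m/N}\le1/8$.

Some fixed list therefore makes both mixtures, for $\omega=1$ and $\omega=-1$, lie within $3/8$ of $P_0$. They lie within $3/4$ of each other. The two regrets of any rule sum to at least $p/2$, so the worst-case expected regret is at least $p/16$.

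Since $m\ge(\log_2N)/6$, choosing whichever construction gives the larger bound proves the theorem. ∎

### A.3 | Two combinatorial lemmas

In both lemmas, $p\in\{2,3\}$ and $E_1\cap E_2=\emptyset$. The first adapts the argument of [18]. The second is a form of a result in [20]. We include proofs of both.

**Lemma 1.** *Suppose that $\mathcal F$ shatters at most $M$ points with respect to $(E_1,\dots,E_p)$. For any $x_1,\dots,x_n$, there is a set $\mathcal Y\subseteq\{1,\dots,p\}^n$ with $\log|\mathcal Y|=O(M\log^2(n+1))$ such that every $f\in\mathcal F$ has an "exclusion vector" $y\in\mathcal Y$, meaning that $f(x_i)\notin E_{y_i}$ for all $i$.*

*Proof.* For $\mathcal G\subseteq\mathcal F$, let $\nu_i(\mathcal G)$ count the subsets of $\{i,\dots,n\}$ that $\mathcal G$ shatters. The empty set counts when $\mathcal G$ is nonempty. Put $\mathcal G_a=\{f\in\mathcal G:f(x_i)\in E_a\}$.

A subset of $\{i+1,\dots,n\}$ shattered by some $\mathcal G_a$ is shattered by $\mathcal G$. If all $p$ classes shatter it, then $\mathcal G$ also shatters its union with $\{i\}$. Hence
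$$\sum_a\nu_{i+1}(\mathcal G_a)\le(p-1)\nu_i(\mathcal G).$$

Given $f$, start with $\mathcal G=\mathcal F$ and scan $i=1,\dots,n$. Let $a$ be the first minimizer of $\nu_{i+1}(\mathcal G_a)$. If $f(x_i)\notin E_a$, set $y_i=a$. Otherwise, replace $\mathcal G$ by $\mathcal G_a$ and choose any $y_i$ with $f(x_i)\notin E_{y_i}$.

The count $\nu$ starts at no more than $(n+1)^M$ and never increases. It stays positive because $f\in\mathcal G$, and each replacement multiplies it by at most $1-1/p$. There are thus at most $pM\log(n+1)$ replacements. Their positions and the values $y_i$ chosen there determine $y$. So $|\mathcal Y|\le(pn+1)^{pM\log(n+1)}$. ∎

**Lemma 2.** *Suppose that $\mathcal F$ shatters a tuple $(E_1,\dots,E_p)$ of compact sets in a metric space. Then there are points $t_a\in E_a$ such that, for every $\eta>0$, it shatters the tuple of their $\eta$-neighborhoods.*

*Proof.* Write $E_b=E'\cup E''$. We claim that replacing $E_b$ by at least one of these pieces preserves shattering.

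Suppose not, and take $M$ points shattered for the original tuple. Lemma 1 applies to both modified tuples. It gives the function realizing each pattern $\sigma$ a pair of exclusion vectors $(y',y'')$, from among $\exp\{O(\log^2M)\}$ pairs.

Each pair excludes a value of $\sigma_j$ at every $j$. It excludes $y_j'$ if $y_j'\ne b$, it excludes $y_j''$ if $y_j''\ne b$, and it excludes $b$ if both equal $b$. Therefore
$$p^M\le(p-1)^M\exp\{O(\log^2M)\},$$
which fails for large $M$. This proves the claim.

Now cover each set repeatedly by finitely many compact pieces with diameters tending to zero. The claim gives nested shattered tuples, whose intersections are the points $t_a$. ∎

### A.4 | Proof of Theorem 3

**(b) implies (c).** Take $\gamma$ with $6/\gamma$ an integer, and let $r_j=-3+j\gamma$ for $0\le j<6/\gamma$. Apply Lemma 1 to (7), and to (8) at each level $r_j$. The number of combinations of exclusion vectors is $\exp\{O(\log^2n)\}$, uniformly in the points.

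For a given $q$, let $y^j$ be its exclusion vector at level $r_j$, and set
$$s_i=-3+\gamma\,\#\{j:y_i^j=2\}.$$
If some $y_i^j=3$, the gap at $x_i$ is less than $\gamma$, and we set $D_i=0$.

Otherwise, $r_j+\gamma\le\min_aq(x_i,a)$ forces $y_i^j=2$, and $y_i^j=2$ forces $r_j<\max_aq(x_i,a)$. Hence
$$\min_aq(x_i,a)-\gamma\le s_i\le\max_aq(x_i,a)+\gamma.$$
The exclusion vector for (7) supplies $D_i\in\{-1,1\}$ with $q(x_i,D_i)-q(x_i,-D_i)>-\gamma$. Together these inequalities give (c) with tolerance $2\gamma$.

**(c) implies (a).** Fix $\gamma$. Consider first $n+1$ subjects and independent fair coins $O_i\in\{0,1\}$. We will use $(A_i,R_i)$ only when $O_i=1$. In this part, $P_n$ averages over all $n+1$ subjects, and constants depend only on $c$.

Take the list in (c) for their features. To *overwrite* $F\in\{-1,1\}^{n+1}$ by $D$ means to replace $F_i$ by $D_i$ wherever $D_i\ne0$. Let $\mathcal B$ contain all vectors reached from the all-ones vector by at most $\lceil6/(c\gamma)\rceil$ overwrites from the list. Then $\log|\mathcal B|=o(n)$.

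For $(D,s)$ in the list and $F\in\mathcal B$, put $z=OAD\,I(D=-F)$. Choose $w\in[1,2/c]^{n+1}$ to minimize
$$\max_{(D,s),F}|P_nwzs|.$$
Given the features, the weights $2/\pi(A,X)$ make each of these averages centered. By Hoeffding's inequality and a union bound, the minimum has expectation $o(1)$, uniformly over the model. The remainders below are $o(1)$ in the same sense.

Start from the all-ones vector. While some listed $D$ satisfies $P_nwzR>\gamma$, overwrite $F$ by $D$. Each step increases $P_nwOARF$ by more than $2\gamma$, and this quantity lies in $[-6/c,6/c]$. The process therefore stops at some $F\in\mathcal B$.

Let $(D,s)$ be the pair that (c) assigns to the true $Q$. The weights do not use the rewards, so Hoeffding's inequality gives $P_nwz(R-Q)=o(1)$ uniformly over the list and $\mathcal B$. The stopping condition and balance then give
$$P_nwz(Q-s)\le\gamma+o(1).$$
Where $D\ne0$, we have $b:=AD(Q-s)+\gamma\ge0$. Since $1\le w\le2/c$,
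$$P_nO\,b\,I(D=-F)\le C\gamma+o(1).$$
At such a point, the mean of $Ob$ given the features is at least
$$(c/2)\{Q(X,D)-Q(X,-D)+2\gamma\}.$$
This is at least $c/2$ times the loss from choosing $-D$. By Hoeffding's inequality, uniformly over $\mathcal B$, the points with $D=-F$ contribute at most $C\gamma+o(1)$ to the average loss. At every other point, the loss is at most $2\gamma$. Thus the expected average loss of $F$ is at most $C\gamma+o(1)$.

To treat a new patient using $n$ observations, insert the patient's features at a uniformly random position with coin $O=0$. Toss coins for the others, and output that coordinate of $F$. The expected regret equals the expected loss at a random position, conditional on its coin being zero. This is at most twice the expected average loss. Since $\gamma$ is arbitrary, the minimax regret tends to zero.

**(a) implies (b).** Suppose that (7) is shattered. Take $X$ uniform on $M$ shattered points, $\pi\equiv1/2$, and a uniformly random pattern of optimal treatments. The features, treatments and estimator's random seed are independent of the pattern. Given them, there are at most $2^n$ possible outputs. Each fixed output is right on more than $3M/4$ points with probability at most $e^{-M/8}$. Letting $M\to\infty$ shows that the minimax regret is at least $\gamma/4$ for every $n$.

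Suppose instead that (8) is shattered. Take points $t_1,t_2,t_3$ from Lemma 2. Choose a law for $(\sigma,A)$ on $\{1,2,3\}\times\{-1,1\}$, with all six probabilities positive, such that
$$P(A=1)=1/2,\qquad E[t_\sigma(a)\mid A=a]=r+\gamma/2\quad(a=\pm1).\tag{A6}$$
This is possible because $t_1(a)\ge r+\gamma$ and $t_2(a)\le r$. Given $A=a$, put a small mass on type 3 and divide the rest between types 1 and 2. Let $\lambda$ be the law of $\sigma$, and put $p_\sigma(a)=P(A=a\mid\sigma)$. Fix $c>0$ below all the $p_\sigma(a)$. It does not depend on $n$.

Take $X$ uniform on $M$ points shattered within $\eta<\gamma/2$. Draw their types $\sigma_j$ independently from $\lambda$, and let $q_\sigma\in\mathcal Q$ realize this pattern. For an independent fair sign $\omega$, set
$$Q(x_j,a)=q_\sigma(x_j,\omega a),\qquad\pi(a,x_j)=p_{\sigma_j}(\omega a).$$
Label invariance puts this law in the model.

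Compare this with an ideal experiment. There, each of the $n$ subjects and one new patient has an independent type, and the mean reward is exactly $t_\sigma(\omega A)$. The two joint laws of $\omega$, the data, and the new patient's features and type differ by at most $(n+1)^2/M+n\eta$ in total variation.

In the ideal experiment, (A6) makes $\omega$ independent of the data and of the new patient's features and type. A new patient of type 3 therefore receives the wrong treatment with probability $1/2$. In the actual experiment, this error costs at least $\gamma-2\eta$. Letting $M\to\infty$ and $\eta\to0$ shows that the minimax regret is at least $\gamma\lambda_3/2$ for every $n$. ∎

### A.5 | Proof of Theorem 4

**Sufficiency.** Fix $\gamma$ with $2/\gamma$ an integer. For $k\in U$, apply Lemma 1 to the pairs in (ii) or (iii) at the levels $-1+j\gamma$, for $0\le j<2/\gamma$. The counting construction in Section A.4 gives sets $\mathcal S_k\subset[-1,1]^n$ with $\log|\mathcal S_k|=O(\log^2n)$.

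For every member of $\mathcal M_1$, some $s\in\mathcal S_1$ satisfies $u-\gamma\le s\le v+\gamma$. For $k\ge2$, some $s\in\mathcal S_k$ satisfies $|s-v|\le\gamma$. Since $[u,v]\subseteq I_1$ at the first stage, we have $\gamma_k\le\gamma$ for all $k\in U$. Theorem 1 with $\alpha=0$ bounds the expected regret uniformly by $C\gamma+o(1)$. Let $\gamma$ decrease to zero sufficiently slowly with $n$.

**Necessity.** Unless stated otherwise, features are constant, rewards are zero and propensities are $1/2$. The constructions give $Q_j\equiv0$ at every stage not mentioned, as the null member permits.

*Condition (i).* Suppose that the stage-$k$ rules have infinite VC dimension. Let $X_k$ be uniform on $M$ shattered points, independently of the past, and choose a uniformly random pattern of rules. Give $R_k$ mean $v(X_k)$ under the optimal treatment and mean $-2$ under the other. The gap is at least 1. If $k\ge2$, give $R_{k-1}$ mean $-Ev(X_k)$, so that $Q_{k-1}\equiv0$.

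Given the features, treatments and random seed, the data have at most $4^n$ possible values. The history before $X_k$ has at most $2^k$ possible values. A union bound over these possibilities, as in the argument for (7), gives minimax regret at least $1/4$.

*Condition (ii).* Suppose that $1\in U$ and that $\mathcal M_1$ shatters $(\{u\ge r+\gamma\},\{v\le r\})$. From each member, define $q$ by
$$q(x,D(x))=v(x),\qquad q(x,-D(x))=u(x)-\gamma/2.$$
These functions form a label-invariant family whose laws belong to the model. Their gaps are everywhere at least $\gamma/2$, so they shatter (8) with $\gamma/2$ in place of $\gamma$. By Theorem 3, the model is not learnable.

*Condition (iii).* Suppose that (i) holds and that (iii) fails at stage $k$. Lemma 2 gives two types, $+$ and $-$, with values $v^+>v^-$. Their rule coordinates agree, since otherwise the VC dimension would be infinite. By label invariance, we may take both rule coordinates to be 1.

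Define two joint laws for the type and the treatment $A_k$.

- **Mechanism 0:** they are independent fair coins.
- **Mechanism 1:** $P(A_k=1)=1/2$, $P(+\mid A_k=1)=1/2$ and $P(+\mid A_k=-1)=3/4$.

The propensities given the type all lie in $[1/3,2/3]$. Suppose that the mean reward is the type's value under treatment 1, and $-1$ under treatment $-1$. Then both mechanisms give the same law of $(A_k,R_k)$. However, the mean optimal values are
$$\mu_0=\frac{v^++v^-}2,\qquad\mu_1=\frac{5v^++3v^-}8=\mu_0+\frac{v^+-v^-}8.$$

Take $2M$ points shattered within a small $\eta$, and divide them into equal blocks $B_1$ and $B_{-1}$. After $A_{k-1}=a$, draw $X_k$ uniformly from $B_a$. Let $\omega$ be a fair sign. Draw the types of the points independently, and assign propensities, using mechanism 1 on $B_\omega$ and mechanism 0 on $B_{-\omega}$.

Let $(D,u,v)\in\mathcal M_k$ realize the resulting pattern. Give $R_k$ mean $v(X_k)$ under treatment 1 and mean $-1\le u(X_k)$ under treatment $-1$. Write $\bar v_a$ for the average of $v$ over $B_a$. Give $R_{k-1}$ mean $-\max_a\bar v_a$, independently of the rest of the trajectory. Then
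$$Q_{k-1}(a)=\bar v_a-\max_{a'}\bar v_{a'}.$$
This is compatible with the null member of $\mathcal M_{k-1}$ or with its relabeling, and $V_{k-1}=0$. So the law belongs to the model, with $c=1/3$.

Fix $n$, and let $M\to\infty$ and $\eta\to0$. Then $\bar v_\omega\to\mu_1$ and $\bar v_{-\omega}\to\mu_0$ in probability, and the sampled stage-$k$ features are distinct with probability tending to one. The joint law of $\omega$ and the data is consequently within $o(1)$, in total variation, of the following ideal law. The reward $R_{k-1}$ has mean $-\mu_1$, and every subject has an independent type with the exact mean rewards specified above.

Under the ideal law, $\omega$ is independent of the data. Any estimated regimen therefore chooses $-\omega$ at stage $k-1$ with probability $1/2-o(1)$. With probability tending to one, this choice costs $\mu_1-\mu_0-o(1)$. The minimax regret is thus at least $(v^+-v^-)/16$ for every $n$. ∎
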